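\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{^{\intercal}}

\begin{document}

\title{\Large A Short Proof of Asymptotic Normality in\\ High-Dimensional Tail Index Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the theorem of Sasaki, Tao and Wang that the debiased estimator in high-dimensional tail index regression is asymptotically normal, including the estimation rates on which it rests.
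First, we obtain all of these rates from one calculation with the first-order condition. It needs no cone, no restricted strong convexity, and no preliminary localization of the estimator.
Second, we split the debiasing error into a conditional bias and a conditionally centered part, so that no concentration bound involving the estimated projection direction is needed.
The proof also shows that the original upper and lower bounds on the tail index can be dropped.
\end{abstract}

\section{Introduction}

The heaviness of a Pareto-type tail is measured by its exponent \citep[e.g.,][]{deHaan}. Tail index regression, as formulated by \citet{WangTsai}, lets this exponent depend on covariates through $\alpha(X)=\exp(X\tr\theta_0)$. \citet{STW}, hereafter STW, allow $X$ to have more coordinates than there are observations in the tail. Their main result (Theorem 2) is that a cross-fitted, debiased version of the $\ell_1$-regularized likelihood estimator is asymptotically normal. It relies on their convergence rates for the regularized estimator (Theorem 1).

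The proof of STW has several layers. For the rates, they quote an oracle inequality of \citet{HuangZhang} and a cone lemma of \citet{CaiGuoMa}, establish restricted strong convexity on that cone, and then treat the prediction error by a separate argument. For normality, they expand the score around a Hessian that involves the responses. They must then show that the projection direction, which is built from the covariates, nearly inverts this Hessian. That step takes an upper bound on the estimated variance and a Bernstein inequality with estimated weights. A further argument bounds the out-of-sample prediction error.

In this paper, we prove both theorems without these steps. The only results taken as known are textbook ones, such as Lyapunov's central limit theorem. Two observations account for the savings.

First, the inequality
\begin{equation}\label{eq:scalar}
t(e^t-1)\ \ge\ |t|\big(1-e^{-|t|}\big)\ \ge\ \frac{t^2}{1+|t|}\qquad(t\in\mathbb{R}),
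\end{equation}
whose last step is $e^{|t|}\ge1+|t|$, bounds the curvature of the likelihood at \emph{every} distance from $\theta_0$. Its denominator also disposes of the sampling error in the Hessian. That error is quadratic in $\|\hat\theta-\theta_0\|_1$, which is the usual reason for working on a cone. After the division it is linear, and the penalty absorbs it. The $\ell_1$, $\ell_2$, in-sample and out-of-sample bounds then come out together.

Second, given the covariates and the training folds, the debiased estimator of a fold is an affine function of independent exponential variables. Its bias can be written down exactly and involves only the unweighted Gram matrix. The noise added by the initial estimator is handled by computing its variance.

The ingredients have precedents. Inequality \eqref{eq:scalar} is a self-concordance bound in the tradition of \citet{Bach}, and the form with $1+|t|$ appears in \citet[Lemma 9]{Faury}. The closest Lasso analysis is that of \citet{Tan}, who solves a global curvature bound for an exponential loss under a compatibility condition. \citet{LohWainwright} absorb a squared $\ell_1$ term into the penalty by means of a side constraint on the estimator. Our point is that the denominator in \eqref{eq:scalar} does the work of such a constraint. Bounding the sum of the prediction error and the penalized $\ell_1$ error is familiar from \citet{vandeGeer}, and the conditional variance calculation is the cross-fitting device of \citet{DML}. From STW we keep the reduction to exponential variables, the feasibility of the population direction, and the self-normalized leading term. The lower bound on the variance is due to \citet{JM}.

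Our work is also related to recent high-dimensional methods for extremes. \citet{Geng} develop a federated version of tail index regression, and \citet{ChenZhou} study a model in which sub-Gaussian covariates rescale the tail. Their estimators differ from the one considered here, and we know of no other proof of the two theorems of STW.

\medskip\noindent
{\bf Notation.}
We write $\|\cdot\|_q$ for the $\ell_q$ norm of a vector and $\|A\|_\infty$ for the largest absolute entry of a matrix. The vector $b_S$ keeps the coordinates of $b$ that lie in $S$, and $e_j$ is the $j$-th unit vector. For an index set $I$, $\E_I[Z]=|I|^{-1}\sum_{i\in I}Z_i$ is the sample average over $I$. Finally, $a\lesssim b$ means $a\le Cb$ for a constant $C$. No constant depends on $n$, $p$ or the threshold.

\section{The High-Dimensional Tail Index Regression}
\subsection{Regularized Estimation}

The data are $n$ i.i.d.\ copies of $(X,Y)\in\mathbb{R}^p\times\mathbb{R}$, and $p\to\infty$ with $n$. Given a deterministic threshold $w_n>0$, label the observations with $Y_i>w_n$ by $i=1,\dots,n_0$. As in STW, the condition $n_0\to\infty$ and all rate conditions involving $n_0$ are assumed to hold in probability.

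\begin{assumption}[Pareto Tail]\label{a:tail}
For all $y>w_n$,
\[
\Prob(Y>y\mid Y>w_n,X=x)=(y/w_n)^{-\alpha(x)},\qquad \alpha(x)=\exp(x\tr\theta_0),
\]
where the support $S$ of $\theta_0$ has at most $s_0$ elements.
\end{assumption}

\begin{assumption}[Design]\label{a:design}
There are constants $M,C_2\ge1$ such that $\|X\|_\infty\le M$ and all eigenvalues of $\Sigma=\E[XX\tr\mid Y>w_n]$ are at least $1/C_2$.
\end{assumption}

On a subsample $I\subseteq\{1,\dots,n_0\}$, the regularized estimator is a solution of
\begin{equation}\label{eq:lasso}
\min_{\theta\in\mathbb{R}^p}\ \ell_I(\theta)+\lambda\|\theta\|_1,\qquad
\ell_I(\theta)=\E_I\big[\exp(X\tr\theta)\log(Y/w_n)-X\tr\theta\big].
\end{equation}
A solution exists because $\ell_I$ is continuous and bounded below. Put $r=\sqrt{(\log p)/n_0}$. The first theorem concerns the full tail sample.

\begin{theorem}\label{t:rates}
Let Assumptions \ref{a:tail} and \ref{a:design} hold, let $\lambda=cr$ with a constant $c\ge64M^2$, and let $s_0^2\log p=o(n_0)$. With probability approaching one, every solution $\hat\theta$ of \eqref{eq:lasso} with $I=\{1,\dots,n_0\}$ satisfies
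\[
\|\hat\theta-\theta_0\|_1\lesssim s_0r,\qquad
\|\hat\theta-\theta_0\|_2\lesssim\sqrt{s_0}\,r,\qquad
\frac1{n_0}\sum_{i=1}^{n_0}\big[X_i\tr(\hat\theta-\theta_0)\big]^2\lesssim s_0r^2 .
\]
\end{theorem}

These are the three rates in Theorem 1 of STW.

\subsection{Debiased Estimation and Inference}

Fix $K\ge2$ and split $\{1,\dots,n_0\}$, independently of the data, into folds $\D_1,\dots,\D_K$. We follow STW in taking each fold to have size $n_0/K$, and we abbreviate $\E_{\D_k}$ to $\E_k$. Let $\hat\theta_k$ solve \eqref{eq:lasso} on the complement $\D_k^c$, and let $\hat\theta_{j,k}$ be its $j$-th coordinate. With $\hat\Sigma_k=\E_k[XX\tr]$, the projection direction $\hat u_{j,k}$ minimizes $u\tr\hat\Sigma_ku$ subject to
\begin{equation}\label{eq:constraints}
\|\hat\Sigma_ku-e_j\|_\infty\le\gamma_1\qquad\text{and}\qquad\max_{i\in\D_k}|X_i\tr u|\le\gamma_2 .
\end{equation}
We set $\hat u_{j,k}=0$ if no such $u$ exists. In both programs, ties are broken by a measurable rule that uses only the inputs of the program. The debiased estimator and its variance estimator are
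\begin{align*}
\tilde\theta_j&=\frac1K\sum_{k=1}^K\tilde\theta_{j,k},\qquad
\tilde\theta_{j,k}=\hat\theta_{j,k}-\hat u_{j,k}\tr\,\E_k\Big[\big\{\exp(X\tr\hat\theta_k)\log(Y/w_n)-1\big\}X\Big],\\
\hat V_j&=\frac1K\sum_{k=1}^K\hat u_{j,k}\tr\hat\Sigma_k\hat u_{j,k}.
\end{align*}
Inference requires the following two conditions, both taken from STW.

\begin{assumption}[Projection Direction]\label{a:proj}
For a constant $K_0>0$, all $j$ and all $y>0$, the vector $u_j^*=\Sigma^{-1}e_j$ satisfies $\Prob(|X\tr u_j^*|>K_0y\mid Y>w_n)\le2e^{-y^2}$.
\end{assumption}

\begin{assumption}[Tuning]\label{a:tuning}
We have $r\to0$, $\lambda=cr$, $\gamma_1=c'r$ and $\gamma_2=c''\sqrt{\log n_0}$, with constants $c\ge64\sqrt KM^2$, $c'\ge16\sqrt KMK_0$ and $c''\ge2K_0$.
\end{assumption}

The lower bounds on $c$ and $c'$ make explicit what STW call sufficiently large. Computing the penalty from $|\D_k^c|$ in place of $n_0$ only increases $c$, so that convention is covered too.

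\begin{theorem}\label{t:normal}
Let Assumptions \ref{a:tail}--\ref{a:tuning} hold, and let
\begin{equation}\label{eq:sparsity}
\varepsilon_n:=\frac{s_0\log p\,\sqrt{\log n_0}}{\sqrt{n_0}}\to0 .
\end{equation}
Then $\sqrt{n_0}\,\hat V_j^{-1/2}(\tilde\theta_j-\theta_{0j})\overset{d}{\to}\mathcal N(0,1)$ for every coordinate $j$, which may depend on $n$.
\end{theorem}

Theorem \ref{t:normal} contains Theorem 2 of STW. They assume $s_0\{\log(p\vee n_0)\}^{3/2}=o(\sqrt{n_0})$, which implies \eqref{eq:sparsity}. The quantity $\varepsilon_n$ already appears in their remainder bound, so we claim no gain in this respect.

\begin{remark}[On the bounds for the tail index]
Assumption 1(ii) of STW further requires $\alpha(x)$ to stay between two positive constants. We do not need it, because our proof never separates $\alpha(X_i)$ from $\log(Y_i/w_n)$. For example, let $X$ given $Y>w_n$ be uniform on $\{0,1\}^p$, and let $\theta_0$ have a slowly growing number $s_0$ of ones and zeros elsewhere. Then $\Sigma=(I_p+\mathbf 1\mathbf 1\tr)/4$ and $\|u_j^*\|_1\le8$, so both theorems apply, although $\alpha(x)$ reaches $e^{s_0}$.
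\end{remark}

\section{Summary}

This paper reproves the estimation and inference theorems of STW from first principles and under fewer assumptions. A global curvature bound lets the penalty absorb the sampling error of both the score and the Hessian, which gives all the rates at once. Normality then follows from a conditional bias and variance calculation. The instrumental-variable and online extensions in the appendix of STW concern other estimators and are not treated here. The complete proofs follow the references.

\begin{thebibliography}{99}\small
\bibitem[Bach(2010)]{Bach} Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics} 4, 384--414.
\bibitem[Cai et~al.(2023)]{CaiGuoMa} Cai, T.~T., Z.~Guo, and R.~Ma (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. \emph{Journal of the American Statistical Association} 118, 1319--1332.
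\bibitem[Chen and Zhou(2026)]{ChenZhou} Chen, L. and C.~Zhou (2026). Generalized linear models for extremes: Estimation and inference in high dimensions. arXiv:2608.16137.
\bibitem[Chernozhukov et~al.(2018)]{DML} Chernozhukov, V., D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.
\bibitem[de~Haan and Ferreira(2006)]{deHaan} de~Haan, L. and A.~Ferreira (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\bibitem[Faury et~al.(2020)]{Faury} Faury, L., M.~Abeille, C.~Calauz\`enes, and O.~Fercoq (2020). Improved optimistic algorithms for logistic bandits. arXiv:2002.07530.
\bibitem[Geng et~al.(2026)]{Geng} Geng, H., L.~Peng, C.~Zou, and X.~Cui (2026). Efficient federated estimation and inference for high-dimensional tail index regression. arXiv:2606.03154.
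\bibitem[Huang and Zhang(2012)]{HuangZhang} Huang, J. and C.-H. Zhang (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. \emph{Journal of Machine Learning Research} 13, 1839--1864.
\bibitem[Javanmard and Montanari(2014)]{JM} Javanmard, A. and A.~Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research} 15, 2869--2909.
\bibitem[Loh and Wainwright(2015)]{LohWainwright} Loh, P.-L. and M.~J. Wainwright (2015). Regularized $M$-estimators with nonconvexity: Statistical and algorithmic theory for local optima. \emph{Journal of Machine Learning Research} 16, 559--616.
\bibitem[Sasaki, Tao and Wang(2024)]{STW} Sasaki, Y., J.~Tao, and Y.~Wang (2024). High-dimensional tail index regression. arXiv:2403.01318. Result numbers refer to the version current in January 2027.
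\bibitem[Tan(2020)]{Tan} Tan, Z. (2020). Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. \emph{Biometrika} 107, 137--158. arXiv:1710.08074.
\bibitem[van~de Geer(2008)]{vandeGeer} van~de Geer, S.~A. (2008). High-dimensional generalized linear models and the lasso. \emph{Annals of Statistics} 36, 614--645.
\bibitem[Wang and Tsai(2009)]{WangTsai} Wang, H. and C.-L. Tsai (2009). Tail index regression. \emph{Journal of the American Statistical Association} 104, 1233--1240.
\end{thebibliography}

\appendix
\section{Proof of Main Theorems}

We condition throughout on $n_0$ and on the partition, and treat $n_0$ as a deterministic sequence satisfying the rate conditions.\footnote{Since these conditions hold in probability, they hold uniformly over $n_0\in N_n$ for some deterministic sets $N_n$ with $\Prob(n_0\in N_n)\to1$. A conditional probability that has the same limit along every sequence $n_0\in N_n$ converges uniformly on $N_n$, so the unconditional probability has that limit too.} The tail observations are then i.i.d.\ from the law of $(X,Y)$ given $Y>w_n$. Define
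\[
W_i=\exp(X_i\tr\theta_0)\log(Y_i/w_n).
\]
Assumption \ref{a:tail} gives $\Prob(W_i>y\mid X_i)=e^{-y}$ for $y>0$. Thus the $W_i$ are i.i.d.\ standard exponential and independent of the covariates. The only auxiliary result is Lemma \ref{l:bernstein}, a form of Bernstein's inequality proved in Section \ref{s:aux}.

\subsection{Proof of Theorem \ref{t:rates}}

\begin{proof}
We allow for subsamples, so that the result can be reused. Let $K\ge1$ be fixed, $c\ge64\sqrt KM^2$ and $s_0r\to0$, and let $I$ and $J$ be nonrandom index sets with at least $n_0/K$ elements each. We show that, with probability approaching one, the error $\delta=\hat\theta-\theta_0$ of every solution of \eqref{eq:lasso} on $I$ satisfies
\begin{equation}\label{eq:master}
M\|\delta\|_1\le1\qquad\text{and}\qquad
\E_J[(X\tr\delta)^2]\ \le\ \delta\tr\Sigma\delta+\lambda\|\delta\|_1\ \le\ 16C_2s_0\lambda^2 .
\end{equation}
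Since $\|\delta\|_2^2\le C_2\,\delta\tr\Sigma\delta$, the theorem is the case $K=1$.

\medskip\noindent\textit{Step 1 (concentration).}
Every entry of $(W-1)X$, $WXX\tr$ and $XX\tr$ is at most $M^2(1+W)$ in absolute value. Apply Lemma \ref{l:bernstein} with $L=M^2$ to these $p+2p^2$ entries. With probability approaching one,\footnote{The lemma applies when $\log p\le n_0/K$, which eventually holds unless $s_0=0$. If $\log p>n_0/K$, then $\lambda/4\ge16M^2$, and \eqref{eq:event} holds on the event $\E_I[W]\le2$, whose probability also approaches one.}
\begin{equation}\label{eq:event}
\max\Big\{\big\|\E_I[(W-1)X]\big\|_\infty,\ \big\|\E_I[WXX\tr]-\Sigma\big\|_\infty,\ \big\|\E_J[XX\tr]-\Sigma\big\|_\infty\Big\}\le\frac\lambda4 .
\end{equation}
The rest of the proof is deterministic on this event.

\medskip\noindent\textit{Step 2 (the first-order condition).}
Write $t_i=X_i\tr\delta$, $q=\delta\tr\Sigma\delta$ and $\rho=1+M\|\delta\|_1$, so that $1+|t_i|\le\rho$ and $\|\delta\|_1\le\rho$. By \eqref{eq:scalar}, $W_it_i(e^{t_i}-1)\ge W_it_i^2/\rho$. Hence \eqref{eq:event} gives
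\begin{align*}
\delta\tr\nabla\ell_I(\hat\theta)&=\E_I[Wt(e^t-1)]+\E_I[(W-1)t]\\
&\ge\frac{q-\frac\lambda4\|\delta\|_1^2}{\rho}-\frac\lambda4\|\delta\|_1\ \ge\ \frac q\rho-\frac\lambda2\|\delta\|_1 .
\end{align*}
On the other hand, $-\nabla\ell_I(\hat\theta)$ is a subgradient of $\lambda\|\cdot\|_1$ at $\hat\theta$, and $\theta_0$ vanishes off $S$. Therefore
\[
\delta\tr\nabla\ell_I(\hat\theta)\le\lambda\big(\|\theta_0\|_1-\|\hat\theta\|_1\big)\le2\lambda\|\delta_S\|_1-\lambda\|\delta\|_1 .
\]
Combining the two displays and using $2\sqrt{xy}\le x+y$, we get
\[
\frac q\rho+\frac\lambda2\|\delta\|_1\le2\lambda\|\delta_S\|_1\le2\lambda\sqrt{C_2s_0q}\le\frac q{2\rho}+2C_2s_0\lambda^2\rho ,
\]
that is,
\begin{equation}\label{eq:self}
q/\rho+\lambda\|\delta\|_1\le4C_2s_0\lambda^2\rho .
\end{equation}

\medskip\noindent\textit{Step 3 (conclusion).}
Since $s_0\lambda\to0$, \eqref{eq:self} yields $\rho-1\le4MC_2s_0\lambda\rho\le\rho/2$ for large $n$. Thus $\rho\le2$, which is the first claim in \eqref{eq:master}. Multiplying \eqref{eq:self} by $\rho\in[1,2]$ gives $q+\lambda\|\delta\|_1\le16C_2s_0\lambda^2$. Finally, \eqref{eq:event} and $\|\delta\|_1\le1$ give $\E_J[t^2]\le q+\frac\lambda4\|\delta\|_1^2\le q+\lambda\|\delta\|_1$.
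\end{proof}

\subsection{Proof of Theorem \ref{t:normal}}

\begin{proof}
Let $\delta_k=\hat\theta_k-\theta_0$. For $i\in\D_k$, write $t_i=X_i\tr\delta_k$ and $a_i=X_i\tr\hat u_{j,k}$. The weights $a_i$ depend only on the covariates, and
\[
|a_i|\le\gamma_2,\qquad \hat V_j=\frac1{n_0}\sum_{i=1}^{n_0}a_i^2 .
\]
Condition \eqref{eq:sparsity} implies $s_0r\to0$, so \eqref{eq:master} applies with $I=\D_k^c$ and $J=\D_k$. With probability approaching one, for all $k$,
\begin{equation}\label{eq:folds}
\max_{i\in\D_k}|t_i|\le1,\qquad\|\delta_k\|_1\lesssim s_0r,\qquad\E_k[t^2]\lesssim s_0r^2 .
\end{equation}

\medskip\noindent\textit{Step 1 (feasibility).}
Let $\mathcal F$ be the event, determined by the covariates, that $u_j^*$ satisfies \eqref{eq:constraints} in every fold. The vector $XX\tr u_j^*$ has mean $e_j$. By Assumption \ref{a:proj}, Lemma \ref{l:bernstein} applies to its coordinates with $L=MK_0$, because $2e^{-y^2}\le e^{1-y}$ for $y\ge1$. The same assumption gives $\Prob(|X_i\tr u_j^*|>\gamma_2)\le2n_0^{-4}$. Hence $\Prob(\mathcal F^c)\le2Kp^{-2}+2n_0^{-3}\to0$. On $\mathcal F$ and for large $n$, the $j$-th coordinate of the first constraint and the Cauchy--Schwarz inequality give
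\begin{equation}\label{eq:lower}
\frac12\le1-\gamma_1\le\frac1{n_0}\sum_{i=1}^{n_0}a_iX_{i,j}\le M\hat V_j^{1/2}.
\end{equation}

\medskip\noindent\textit{Step 2 (bias and added noise).}
By definition, $\tilde\theta_{j,k}-\theta_{0j}=e_j\tr\delta_k-\E_k[a(We^t-1)]$. Since $\E_k[at]=\hat u_{j,k}\tr\hat\Sigma_k\delta_k$, this equals $-\E_k[a(W-1)]+B_k-R_k$, where
\[
B_k=(e_j-\hat\Sigma_k\hat u_{j,k})\tr\delta_k-\E_k[a(e^t-1-t)],\qquad R_k=\E_k[a(e^t-1)(W-1)].
\]
For $|t|\le1$ we have $|e^t-1-t|\le t^2$ and $|e^t-1|\le2|t|$. When $\mathcal F$ and \eqref{eq:folds} hold, it follows that
\[
\sqrt{n_0}\,|B_k|\le\sqrt{n_0}\,\big(\gamma_1\|\delta_k\|_1+\gamma_2\E_k[t^2]\big)\lesssim\varepsilon_n .
\]
Next, condition on all covariates and on the responses outside $\D_k$. This fixes $a_i$ and $t_i$ for $i\in\D_k$ and leaves the corresponding $W_i$ i.i.d.\ with mean and variance one. So $\sqrt{n_0}R_k$ has conditional mean zero and conditional variance $\sigma_k^2=K\,\E_k[a^2(e^t-1)^2]$. When \eqref{eq:folds} holds,
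\[
\sigma_k^2\lesssim\gamma_2^2s_0r^2\lesssim\varepsilon_n\sqrt{(\log n_0)/n_0},
\]
and so $\sigma_k^2=o_p(1)$. By Chebyshev's inequality, $\Prob(\sqrt{n_0}|R_k|>\eta)\le\E[\min\{1,\sigma_k^2/\eta^2\}]\to0$ for each $\eta>0$.

\medskip\noindent\textit{Step 3 (leading term).}
Put $b_i=-a_i/(n_0\hat V_j)^{1/2}$ on $\mathcal F$ and $b_i=0$ otherwise. Averaging over the folds, Step 2 and \eqref{eq:lower} give
\[
\sqrt{n_0}\,\hat V_j^{-1/2}(\tilde\theta_j-\theta_{0j})=\sum_{i=1}^{n_0}b_i(W_i-1)+o_p(1).
\]
The $b_i$ are functions of the covariates. On $\mathcal F$ they satisfy $\sum_ib_i^2=1$ and
\[
\sum_i|b_i|^3\le\max_i|b_i|\le2M\gamma_2/\sqrt{n_0}\to0 .
\]
By Lyapunov's theorem, the conditional distribution function of $\sum_ib_i(W_i-1)$ converges to the standard normal one along every sequence of covariate values in $\mathcal F$, and hence uniformly over such values. Since $\Prob(\mathcal F)\to1$, the convergence holds unconditionally, and Slutsky's theorem finishes the proof.
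\end{proof}

\subsection{An Auxiliary Lemma and Its Proof}\label{s:aux}

\begin{lemma}[Bernstein's inequality]\label{l:bernstein}
Let $Z_i$, $i\in I$, be i.i.d.\ copies of a real variable $Z$ with $\Prob(|Z|>Ly)\le e^{1-y}$ for all $y\ge1$. If $h=\sqrt{(\log p)/|I|}\le1$, then
\[
\Prob\big(|\E_I[Z]-\E Z|>16Lh\big)\le2p^{-3}.
\]
\end{lemma}

\begin{proof}
Let $U=Z/(4L)$. The hypothesis says that $4|U|$ is stochastically dominated by one plus a standard exponential variable, so $\E e^{|U|}\le\frac43e^{1/4}<2$. The exponential series gives $e^{\pm hU}\le1\pm hU+h^2(e^{|U|}-1)$, and hence $\E e^{\pm hU}\le\exp(\pm h\E U+h^2)$. By Markov's inequality, for either sign,
\[
\Prob\Big(\pm\sum_{i\in I}(U_i-\E U)>4h|I|\Big)\le\exp\big(-4h^2|I|+h^2|I|\big)=p^{-3}.\qedhere
\]
\end{proof}

\end{document}
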